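# The Price of One-Way Sharing in Online Clustering of Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Chen, Li and Leung proposed to handle unequal user frequencies in clustering of bandits through nested clusters, where rare users learn from frequent users but never the reverse. We determine the minimax regret of such one-way learners for every frequency distribution, up to logarithmic factors and lower-order terms. When item distributions are fixed, the restriction is free. When they may change $2d$ times, it can cost a factor $\sqrt d$: with $m$ clusters in dimension $d$, every one-way learner has worst-case regret $\Omega(d\sqrt{mT})$, even if it knows the clusters and chooses between two items. A two-parameter elliptical potential lemma shows that this rate is attainable for any number of items.

## 1 Introduction

Linear bandits are a standard model of recommendation. Each item is a vector in $\mathbb R^d$, and its expected reward is its inner product with the user's unknown weight vector. Online clustering of bandits [7] assumes that the users share only $m$ weight vectors, so that feedback can be pooled within each cluster.

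Users differ widely in how often they appear. The algorithm SCLUB of Li et al. [11] allows non-uniform frequencies. Its regret has leading term $\tilde O(d\sum_j\sqrt{p^jT})$, where $p^j$ is the total frequency of cluster $j$, and it does not depend on the smallest frequency $p_{\min}$.

That paper leaves two questions. (a) It assumes that users with equal weights have equal frequencies. For the general case it proposes nested clusters, in which feedback passes only from frequent users to infrequent ones. What can this design achieve? (b) Its upper bound exceeds its lower bound $\Omega(\sum_j\sqrt{dp^jT})$ by about $\sqrt d$. Can the design remove this factor?

With unrestricted sharing and few items per round, layered algorithms [2, 5] remove the factor. With one-way sharing, we show that the answer depends on the tail of the frequency distribution and on how often the item distributions change. If new features reach rare users first, each frequency band must learn them again.

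We make three contributions.

1. We prove a lower bound for all one-way learners, for every frequency distribution, number of items and number of changes. It ranges from $\sum_j\sqrt{dp^jT}$ to $d\sum_j\sqrt{p^jT}$, the two ends of the gap in [11].
2. We give a one-way algorithm with the leading term of SCLUB, up to logarithms, under no assumption on the frequencies. Its analysis rests on an elliptical potential lemma for data ordered by both time and frequency.
3. We match the lower bound throughout its range. In particular, in the stationary model of [11], one-way sharing costs only logarithmic factors in the leading term.

### 1.1 Related work

Wang et al. [18] note that non-uniform arrivals add a $1/p_{\min}$ term to their bound, and that [11] avoids it through its equal-frequency assumption. Z. Li et al. [13] obtain regret $\tilde O(d\sqrt{mT}+nd/(\gamma^2\lambda_x))$ for $n$ uniform users with a known gap $\gamma$. We borrow their initial uniform exploration. For tabular rewards and arbitrary frequencies, near-optimal rates follow from Lee et al. [10] and Lu and Zhang [14]. Y. Li et al. [12] determine the dependence on the number of items for a single linear bandit. All these works allow unrestricted sharing.

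The closest work on restricted sharing is by Gatmiry and Schneider [6]. They study full-information prediction when each round sees a prescribed set of other rounds, and find the optimal two-expert regret for known transitive visibility. Cesa-Bianchi et al. [4] study randomly activated agents on undirected graphs. Neither treats linear bandit feedback, where the dependence on $d$ is the question. Balseiro et al. [3] prove a lower bound by presenting contexts in an order that prevents cross-learning. Our users arrive independently and cannot be ordered, so we stagger the features instead.

Our algorithms use the layers of [2, 5], Gaussian widths as confidence radii [9], and a variant of the planner–sampler scheme of Zanette et al. [19]. Lemma 6 is in the spirit of the information-ratio bounds of [15].

## 2 Model and Problem Definitions

There are $n$ users with positive frequencies $p_1,\dots,p_n$ summing to one. They form clusters $C^1,\dots,C^m$ with total frequencies $p^j$. The users of $C^j$ share a weight vector $\theta^j\in\mathbb R^d$ with $\|\theta^j\|\le1$. We write $\theta_i$ for the vector of user $i$, and assume $d,L,T\ge2$.

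In round $t\le T$, a user $i_t\sim p$ is drawn independently. A list $D_t$ of $L$ items is then drawn independently from a law $\rho_{i_t,t}$ on the unit ball. The learner recommends $x_t\in D_t$ and receives $y_t=\theta_{i_t}^\top x_t+\varepsilon_t$. The noise is drawn afresh from a centered 1-sub-Gaussian law, which may depend on $(t,i_t,x_t)$. The regret is
$$R(T)=\mathbb E\sum_{t\le T}\Big(\max_{x\in D_t}\theta_{i_t}^\top x-\theta_{i_t}^\top x_t\Big).$$

**Seasons.** Time is divided into at most $S$ intervals, called seasons, on each of which $\rho_{i,t}$ does not depend on $t$. The model of [11] has $S=1$ and one law for all users.

**Gap between weight vectors.** Distinct weight vectors are at distance at least $\gamma\in(0,1]$.

**Item regularity.** Every item law satisfies $\mathbb E xx^\top\succeq\lambda_xI$.

Like [13], we omit the further variance condition of [7, 11]. No law satisfies it when $d\ge2$. It implies $\mathbb E(v^\top x)^4\le\frac98(\mathbb E(v^\top x)^2)^2$ for all $v$. But for a whitened planar projection $y$, the average of $\mathbb E(v^\top y)^4$ over unit $v$ is $\frac38\mathbb E\|y\|^4\ge\frac32$.

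**One-way learners.** Write $s\prec t$ if $s<t$ and $p_{i_s}\ge p_{i_t}$. A learner is *one-way* if $x_t$ is a function of a random seed, the pairs $(i_s,D_s)$ for $s\le t$, and the feedback $(x_s,y_s)$ for $s\prec t$. Our algorithms know $T$, $\gamma$, $\lambda_x$ and the order of the frequencies, including ties. They do not know the frequencies themselves, the clusters or the item laws.

A *tier* is a maximal set of users with the same cluster and frequency. Its *mass* is its total frequency. Let $q^j_1\ge q^j_2\ge\cdots$ be the tier masses of cluster $j$, padded with zeros. For an integer $K\ge1$ define
$$\Lambda^j_K=\sum_{k\le K}\sqrt{q^j_k}+\sqrt{K\sum_{k>K}q^j_k},\qquad\text{so that}\quad\sqrt{p^j}\le\Lambda^j_K\le\sqrt{2Kp^j}.\tag{1}$$
Finally, put
$$b=\min\{\lfloor\log_2L\rfloor,\,d-1\},\qquad K_d=\lfloor(d-1)/b\rfloor,\qquad K_S=\lceil S/2\rceil.$$
Note that $d/4\le bK_d\le d$.

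## 3 Algorithms

Set $\iota=4\ln(2ndT)$, $\ell_*=\lceil\log_2T\rceil$ and $T_0=\lceil128d\iota/(\gamma^2\lambda_x)\rceil$. Let $\beta=C_0\sqrt\iota$ for a large universal constant $C_0$. For a set $\Psi$ of rounds, put
$$V(\Psi)=2\iota I+\sum_{s\in\Psi}x_sx_s^\top,\qquad\hat\theta(\Psi)=V(\Psi)^{-1}\sum_{s\in\Psi}y_sx_s.$$
For a finite set $A$ and $g\sim N(0,I)$, put
$$w(A,V)=\mathbb E\max_{x\in A}|x^\top V^{-1/2}g|,$$
with $w(\emptyset,V)=0$. Let $x(A,V,g)$ be the maximizer. Each round has its own Gaussian vector $g_t$.

> **Filter**$(D;\Psi_1,\dots,\Psi_{\ell_*})$. Start with $A=D$. For $\ell=1,\dots,\ell_*$:
>
> 1. If $\beta w(A,V(\Psi_\ell))>2^{-\ell}$, *stop at layer $\ell$* and return $A$.
> 2. Otherwise delete the items whose value under $\hat\theta(\Psi_\ell)$ is more than $2^{1-\ell}$ below the best in $A$.
>
> If no layer stops, return $A$.

> **Algorithm 1.** In round $t$:
>
> 1. If this is one of the first $T_0$ visits of $i_t$, recommend the first item. After the last such visit, compute her least-squares estimate and freeze it. Two users are *linked* if their estimates are within $\gamma/2$.
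> 2. Otherwise let $\Psi_\ell$ contain the rounds $s\prec t$ that stopped at layer $\ell$ and whose users are linked to $i_t$. Run Filter on $D_t$ to obtain $A$. If it stops at layer $\ell$, recommend $x(A,V(\Psi_\ell),g_t)$. If it does not stop, recommend any item of $A$.

The second algorithm is for few seasons, and it is given their boundaries. It plans exploration on old item lists, processed in order of frequency, and executes the plan on new lists.

> **Algorithm 2.**
>
> *Warm-up.* Recommend the first item for $T_1=\lceil\sqrt T\rceil$ rounds. Users with at least $T_0$ visits are *enrolled*, and are estimated and linked as above. A *cell* is the enrolled part of a tier. Its *weight* is its number of warm-up visits, and its *class* is $\lfloor\log_2(\text{weight})\rfloor$.
>
> In each cluster and class, the $K_S$ cells whose users are most frequent are *solo*. Each solo cell and each unenrolled user runs step 2 of Algorithm 1 on its own rounds. The other cells of the cluster form its *pool*. Each pool proceeds separately as follows.
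>
> *Epochs.* Cut each season into epochs $e=1,2,\dots$, each with $2\ell_*$ windows of $\nu_e=2^e\lceil4\iota\rceil$ rounds. In each window, draw $N\sim\mathrm{Poisson}(\nu_e/2)$ and *mark* the pool's rounds among the first $N$. Give each round a *key* $u_t$. Keys sort rounds by decreasing user frequency, with independent uniform tie-breaking.
>
> An epoch builds sets $\Psi_\ell(u)$ for $\ell=1,\dots,\ell_*$ in turn. At stage $\ell$, let $A_t$ be what remains of $D_t$ after filtering through $\Psi_1(u_t),\dots,\Psi_{\ell-1}(u_t)$. Put $A_t=\emptyset$ if one of these layers stops.
>
> 1. *Plan.* Call a round of the pool *flagged* if $2\beta w(A_t,G(u_t))>2^{-\ell}$, and call $x(A_t,G(u_t),g_t)$ its *proposal*. Here $G(u)=2\iota I+\sum xx^\top$, summed over the proposals of flagged marked rounds of window $2\ell-1$ with keys below $u$. This defines $G$ recursively in key order.
> 2. *Execute.* Flagged marked rounds of window $2\ell$ recommend their proposals. Those with keys below $u$ form $\Psi_\ell(u)$.
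>
> Every other round of the pool recommends an item returned by Filter with the previous epoch's sets at its key. In epoch 1 it recommends any item.

Each user identifies clusters and cells from the links among users at least as frequent as herself, and acts arbitrarily if these links are inconsistent. Everything computed at key $u$ uses only feedback with smaller keys. Thus both algorithms are one-way.

## 4 Results

**Theorem 1.** *Let $\gamma\le1/(4m)$, $\lambda_x\le\frac14d^{-1-2/L}$ and $K=\min\{K_S,K_d\}$. Fix any frequencies and any partition into clusters with $p^jT\ge d^6$ for all $j$. There are seasons and item laws such that every one-way learner has, for some weight vectors and standard Gaussian noise,*
$$R(T)\ge c\sqrt{dbT}\sum_{j=1}^m\Lambda^j_K,$$
*where $c>0$ is universal. The learner may know everything except the weight vectors. If $K=1$, a single item law serves all users and rounds.*

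The condition on $\lambda_x$ allows the largest possible order, $1/d$, once $L\ge\log d$.

**Theorem 2.** *For every $S$, Algorithm 1 satisfies*
$$R(T)=O\Big(\iota^4\sqrt{dbT}\sum_j\Lambda^j_{K_d}+nT_0\Big)=\tilde O\Big(d\sum_j\sqrt{p^jT}+\frac{nd}{\gamma^2\lambda_x}\Big).$$

**Theorem 3.** *Algorithm 2 satisfies*
$$R(T)=O\Big(\iota^3\sqrt{dbT}\sum_j\Lambda^j_{K_S}+\iota^2\sqrt{db}\,n^2T_0\Big).$$

Under the conditions of Theorem 1, with known season boundaries, the one-way minimax regret is therefore
$$\tilde\Theta\Big(\sqrt{dbT}\sum_j\Lambda^j_{\min\{K_S,K_d\}}\Big),\tag{2}$$
up to an additive term that is polylogarithmic in $T$.

**Proof sketch.** For the lower bound, split each cluster into $K$ frequency bands and the coordinates into $K$ blocks. Each block visits the bands from rarest to most frequent, one season at a time. A band may not read the feedback of bands that met the block earlier, and the bands it may read have not met the block yet. The blocks follow one another in a pipeline, so every band spends a constant fraction of the time learning alone.

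For Theorem 2, the rounds of one tier form a chain under $\prec$, and the usual potential argument applies to them. The light tiers together form a random set in the time–frequency square. Lemma 8 bounds their total width by $\tilde O(d\sqrt{rT})$, where $r$ is their mass. For Theorem 3, stationarity lets a whole window be planned as one chain in key order. The full proofs are in Appendices A and B. ∎

### 4.1 Discussions

First, the proof of Theorem 2 works for any ranking of the users with ties. Declaring all users tied gives an unrestricted learner with leading term $\tilde O(\sqrt{dbT}\sum_j\sqrt{p^j})$ for every $S$. The price of one-way sharing in cluster $j$ is thus $\Lambda_K^j/\sqrt{p^j}$, up to logarithms:

| Tier masses in the cluster | Order of the price |
|---|---|
| One tier, as assumed in [11] | $1$ |
| $N$ comparable masses | $\sqrt{\min\{N,\,S,\,d/b\}}$ |
| $q_k\propto k^{-\alpha}$, $1<\alpha<2$, at least $K$ tiers | $K^{1-\alpha/2}$ |
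| $q_k\propto k^{-\alpha}$, $\alpha>2$ | $1$ |

Second, suppose $S\ge2d$ and no tier holds more than a $1/(2d)$ fraction of its cluster's mass. Then (2) equals $\tilde\Theta(d\sum_j\sqrt{p^jT})$ for every $L\ge2$. Two items are as hard as exponentially many, and no nested-cluster algorithm improves on the leading term of SCLUB by more than logarithms.

Third, Theorem 2 does not follow by covering the rounds with chains. With very many light tiers, the arrivals form a nearly uniform random permutation, which has antichains of order $\sqrt T$ [8]. The chain argument then gives only $T^{3/4}$.

Fourth, a coarser ranking avoids the price. Round frequencies to powers of two, as in [10], and put all those below $1/(nT)$ in one bucket. Sharing both ways inside each bucket leaves $O(\log nT)$ tiers per cluster.

Finally, our bounds contain neither $p_{\min}$ nor the frequency gap of [11]. Unlike SCLUB, our algorithms take $\gamma$ as input. If it is unknown, run Algorithm 1 with the value that makes $nT_0\approx\sqrt T$. The leading term is then unchanged for all sufficiently large $T$.

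## 5 Conclusions and Future Work

Nested clusters remove the equal-frequency assumption of SCLUB, and (2) is the best leading term they can achieve. It remains open to find the exact logarithmic factors, and to attain (2) for intermediate $S$ without knowing the season boundaries.

## A Proof of Theorem 1

We use the following construction in every cluster, with independent random signs, and bound the average regret of each cluster. Fix $j$ and write $P=p^j$, $\Lambda=\Lambda_K^j$ and $q_k=q_k^j$.

**Frequency bands.** We first find at most $K$ disjoint unions of tiers $U_1,U_2,\dots$, with every user of $U_k$ strictly more frequent than every user of $U_{k+1}$. Their masses will satisfy
$$Q_k\ge\frac P{36K^2},\qquad\sum_k\sqrt{Q_k}\ge\frac\Lambda6.\tag{3}$$
For $K=1$, take the whole cluster. Otherwise let $a=\sum_{k\le K}\sqrt{q_k}$ and $r=\sum_{k>K}q_k$.

- If $a\ge\sqrt{Kr/2}$, take the $K$ heaviest tiers, sorted by frequency.
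- If not, then $q_K<r/(2K)$. Scan the other tiers by frequency and close a band when its mass reaches $r/(2K)$. Each band has mass below $r/K$, so we can form $K$ bands.

In either case $\sum_k\sqrt{Q_k}\ge\max\{a,\sqrt{Kr/2}\}\ge\Lambda/3$. Discarding the bands lighter than $P/(36K^2)$ loses at most $\sqrt P/6\le\Lambda/6$. This proves (3).

**The instance.** Number the coordinates $0,\dots,d-1$. Choose disjoint blocks $B_1,\dots,B_K\subseteq\{1,\dots,d-1\}$ of size $d_0=\lfloor(d-1)/K\rfloor\ge b$. Let $\tau=\lfloor T/(2K)\rfloor$. Then $d/4\le Kd_0\le d$ and $K\tau\ge T/4$. Use $2K-1\le S$ seasons of length $\tau$, and extend the last one to time $T$. We do not count regret in the extension.

Put $Q_*=\min_kQ_k$ and $\omega_k=\sqrt{Q_*/Q_k}\le1$. For a small universal $\eta>0$, let
$$\theta^j=\Big(\frac12+\frac j{4m}\Big)e_0+\epsilon\sigma,\qquad\epsilon^2=\frac{\eta^2d_0}{Q_*\tau}\le\frac{144\eta^2d^3}{PT}.\tag{4}$$
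Here $\sigma$ has independent fair signs on the blocks and zeros elsewhere. For $\eta\le1/96$ we have $\|\epsilon\sigma\|\le1/8$, so $\|\theta^j\|\le1$. Coordinate 0 provides the gap.

Each item is a *probe* with probability $\pi=\frac12d^{-2/L}$ and is *ordinary* otherwise.

- A probe is $(v'-e_0)/\sqrt2$, where $v'$ has independent uniform entries $\pm(d-1)^{-1/2}$ on coordinates $1,\dots,d-1$.
- For band $U_k$ in season $h+K-k$, with $1\le h\le K$, an ordinary item is $\omega_kv$. Here $v$ has independent uniform entries $\pm d_0^{-1/2}$ on $B_h$ and zeros elsewhere. For all other users and seasons, ordinary items are zero.

The probes give $\mathbb Exx^\top\succeq\frac\pi{2d}I\succeq\lambda_xI$. When $K=1$, the law is the same for all users and rounds.

**Few probes are recommended.** Let $\bar R$ be the cluster's regret, averaged over all signs. If $\bar R>d\sqrt{PT}$, the desired bound follows from (1). Assume otherwise.

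Probes have mean at most $-1/4$, and ordinary items have mean at least $-1/8$. A probe therefore costs at least $1/8$ unless the whole list consists of probes. Since $PT\ge d^6$, the expected number of probes recommended to the cluster is at most
$$\pi^LPT+8\bar R\le9PT/d^2.\tag{5}$$

**The signs stay hidden.** Fix a counted round $t$ in season $h+K-k$, and condition on $i_t=i\in U_k$. Let $\mathcal F$ consist of the seed, the users and lists before $t$, and the feedback of the rounds $s\prec t$. Since $\prec$ is transitive, each recommendation recorded in $\mathcal F$ is determined by earlier data in $\mathcal F$.

Fix $z\in B_h$. By the chain rule, flipping $\sigma_z$ changes the law of $\mathcal F$ by a Kullback–Leibler divergence of
$$2\epsilon^2\,\mathbb E_\sigma\sum_{s\prec t,\ i_s\in C^j}x_{s,z}^2.$$
More frequent bands meet $B_h$ only in later seasons, and less frequent bands are invisible. So the only ordinary items that contribute are those of $U_k$ in the current season. Each probe has $x_{s,z}^2\le1/d$. By (4) and (5), the divergence averaged over all signs is at most
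$$2\epsilon^2\Big(\frac{\omega_k^2Q_k\tau}{d_0}+\frac{9PT}{d^3}\Big)\le2594\eta^2.$$

Let $\mu=\mathbb E[\sigma_{B_h}\mid\mathcal F]$. Then $\mathbb E|\mu_z|$ is the total variation distance between the laws of $\mathcal F$ given $\sigma_z=1$ and $\sigma_z=-1$. Convexity and Pinsker's inequality bound it by $37\eta$. As $|\mu_z|\le1$,
$$\mathbb E\|\mu\|^2\le37\eta d_0.\tag{6}$$

**Regret in one round.** Let $M$ be the largest mean of an ordinary item in $D_t$. Let $x'$ be $x_t$ if that item is ordinary, and the first ordinary item otherwise. If the list has no ordinary item, set $M=0$ and $x'=0$. The regret of the round is at least $M-\theta_i^\top x'$.

The list is independent of $(\sigma,\mathcal F)$. For $L$ copies $v_l$ of $v$, the sub-Gaussian maximal inequality and Cauchy–Schwarz give
$$\mathbb E\big[\max_l|\mu^\top v_l|\ \big|\ \mathcal F\big]\le\sqrt{\min\{2\ln(2L),d_0\}}\,\frac{\|\mu\|}{\sqrt{d_0}}\le\sqrt{5b}\,\frac{\|\mu\|}{\sqrt{d_0}}.$$
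With (6), this yields
$$\mathbb E\,\theta_i^\top x'=\epsilon\,\mathbb E\,\mu^\top x'\le\epsilon\omega_k\sqrt{185\eta b}.\tag{7}$$

To bound $\mathbb EM$, note that $\sqrt{d_0}\,\sigma^\top v$ is a sum of $d_0$ fair signs. Split it into $b$ sums $Z_1,\dots,Z_b$ with at least $d_0/(2b)$ terms each, and put $Z=\sum_l|Z_l|$. Khintchine's inequality $\mathbb E|Z_l|\ge(\mathbb EZ_l^2/2)^{1/2}$ gives $\mathbb EZ\ge\sqrt{d_0b}/2$ and $\mathbb EZ^2\le2(\mathbb EZ)^2$. By Paley–Zygmund, $Z\ge\sqrt{d_0b}/4$ with probability at least $1/8$. Given their absolute values, all $Z_l$ are nonnegative with probability at least $2^{-b}\ge1/L$. Hence
$$\mathbb P[\sigma^\top v\ge\sqrt b/4]\ge1/(8L).$$

The first item is ordinary with nonpositive mean with probability at least $1/4$. Independently, some other item is ordinary with mean at least $\epsilon\omega_k\sqrt b/4$ with probability at least $1-(1-\frac1{16L})^{L-1}\ge1/33$. By symmetry, $2\mathbb EM$ is the expected range of the ordinary means. Thus $\mathbb EM\ge\epsilon\omega_k\sqrt b/1056$.

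Fix $\eta$ so small that (7) is at most half of this. The round then has expected regret at least $c'\sqrt{d_0b/(Q_k\tau)}$ for a universal $c'>0$. Band $U_k$ has $K\tau Q_k$ such rounds in expectation, so
$$\bar R\ge c'\sqrt{(Kd_0)\,b\,(K\tau)}\sum_k\sqrt{Q_k}\ge\frac{c'}{24}\sqrt{dbT}\,\Lambda.$$
Sum over the clusters and fix signs whose total regret is at least the average. ∎

## B Proofs of Theorems 2 and 3

We use the lemmas of Appendix C. There are $O(nT^2)$ failure events below, each of probability at most $3de^{-\iota}$. Together they contribute $O(1)$ to the regret.

**Links are correct.** Condition on the arrivals. By (10), the Gram matrix of a user's first $T_0$ items is at least $(T_0\lambda_x/4)I$. Given these items, each coordinate of her estimation error is sub-Gaussian with variance proxy $4/(T_0\lambda_x)$. It is below $\gamma/(4\sqrt d)$ in absolute value except with probability $2e^{-\iota}$. So all errors have norm below $\gamma/4$, and the links identify the clusters.

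**Filter is correct.** Suppose the conclusion of Lemma 5 holds at every layer reached. A layer $\ell$ that does not stop has errors at most $2^{-\ell}$. It keeps the best item and leaves only items with gap at most $4\cdot2^{-\ell}$. Consequently,
$$\text{every item that reaches layer }\ell\text{ has gap at most }8\cdot2^{-\ell}.\tag{8}$$
Items that survive all layers have gap at most $4/T$.

### B.1 Proof of Theorem 2

Step 1 costs at most $2nT_0$. Condition on the arrivals, the lists and the feedback of step 1, and suppose the links are correct.

Give each round and item an independent copy of the noise for each layer, and reveal the copy of the layer where the round stops. This does not change the law of the process. By induction on time, the sets that reach layer $\ell$, the rounds that stop there, and their recommendations are determined by the Gaussian vectors and the noise of layers below $\ell$. Hence Lemma 5 applies and (8) holds.

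Fix a cluster and a layer $\ell$, and consider the cluster's rounds that stop there. For such a round, let $A_t$ and $V_t$ be its set and matrix, and define
$$w_t=w(A_t,V_t),\qquad\Sigma_t=\mathbb E_g\,x(A_t,V_t,g)\,x(A_t,V_t,g)^\top,\qquad W_t=I+\sum_{s\prec t}\Sigma_s.$$
The sum runs over the rounds under consideration. By (8), round $t$ has regret at most $8\beta w_t$.

Whether round $s$ stops at layer $\ell$ is decided before $g_s$ is drawn. Applying (10) for each fixed $t$ therefore gives $V_t\succeq W_t/2$. By Lemma 6,
$$w_t^2\le14b\operatorname{tr}(W_t^{-1}\Sigma_t),\qquad w_t\le\sqrt2\,f(\Sigma_t,W_t).$$

**A single tier.** Its $N$ rounds form a chain under $\prec$. Lemma 7 and Cauchy–Schwarz give $\sum w_t\le\sqrt{28bdN\ln(1+T)}$. Summing over layers and taking expectations, a tier of mass $q$ has regret
$$O(\iota^2\sqrt{dbqT}).\tag{9}$$
We use this bound for the $K_d$ heaviest tiers.

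**The remaining tiers.** Let $r$ be their total mass. If $rT<1$, their regret is at most $2\sqrt{rT}$. Otherwise choose an integer $h$ with $\sqrt{rT}\le2^h<2\sqrt{rT}$.

Partition $[0,1)$ into one interval per tier, with lengths proportional to mass and in decreasing order of user frequency. Represent a round $t$ of one of these tiers by $z_t=((t-1)/T,\xi_t)$, where $\xi_t$ is uniform on the tier's interval. If $z_s<z_t$ in both coordinates, then $s\prec t$. Thus $W_t\succeq W(z_t)$ in the notation of Lemma 8.

Over the randomness of the arrivals and the $\xi_t$, the number of points in a dyadic square of side $2^{-h}$ is binomial with mean at most $\lceil T2^{-h}\rceil r2^{-h}\le2$. The largest such count $\kappa$ satisfies $\mathbb Ee^\kappa\le4^he^{2(e-1)}$, so $\mathbb E\kappa=O(\iota)$.

Lemma 8 now bounds $\sum w_t$ by a quantity with expectation $O(\iota^{5/2}d\sqrt{rT})$. Multiplying by $8\beta\ell_*$ gives regret $O(\iota^4d\sqrt{rT})$. Since $d\le4bK_d$, this is $O(\iota^4\sqrt{dbT}\sqrt{K_dr})$.

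Adding (9) and summing over clusters proves the first bound. The second follows from (1). ∎

### B.2 Proof of Theorem 3

The warm-up costs $O(\sqrt T)$. Condition on it, and suppose the links are correct.

**One pool.** Let the pool have mass $r$, and fix a season of length $T'$. For the analysis, complete its last epoch with independent dummy rounds from the same law. Also supply dummy rounds whenever a Poisson count exceeds its window. Such an overflow has probability at most $e^{-\nu_e/6}\le e^{-\iota}$ and is counted as a failure.

Fix an epoch with window length $\nu$ and a stage $\ell$. The sets $A_t$ and the proposals do not depend on the noise of window $2\ell$. Hence Lemma 5 applies and (8) holds.

Condition on everything before window $2\ell-1$. The marked triples $(u_t,A_t,g_t)$ of the two windows are independent Poisson samples with the same intensity. Merge them and sort them by key. Given the merged list, the window labels are independent fair coins.

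Let $X_k$ be the outer product of the $k$-th proposal if that round is flagged, and zero otherwise. The flag and $X_k$ are determined by the list and the preceding labels. Put $Y_k=X_k/4$ for a planning label and $Y_k=-X_k$ for an execution label. Since $e^{x/4}+e^{-x}\le2$ on $[0,1]$, Lemma 4 applies with $B_k=0$. It gives, for all $u$,
$$\tfrac14\big(G(u)-2\iota I\big)-\big(V(\Psi_\ell(u))-2\iota I\big)\preceq\iota I.$$
Thus $V(\Psi_\ell(u))\succeq G(u)/4$. By Lemma 6, every round of the next epoch that stops at layer $\ell$ meets this stage's flagging condition.

Each flag is determined before its label, so both windows have the same expected number $\phi\le r\nu$ of flagged marked rounds. In the planning window, reveal the Gaussian vectors in key order. By Lemma 6, the proposal $x$ of a flagged round satisfies
$$4^{-\ell}\le28\beta^2b\,\mathbb E_{g_t}[x^\top G(u_t)^{-1}x].$$
Lemma 7 and Jensen's inequality give $4^{-\ell}\phi\le56\beta^2bd\ln(1+\nu)$. Multiplying the two bounds on $\phi$ yields
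$$2^{-\ell}\phi=O(\iota\sqrt{dbr\nu}).$$

A fresh round is flagged with probability $2\phi/\nu$, and the next epoch has $4\ell_*\nu$ rounds. By (8), this stage's proposals and the next epoch's stops at layer $\ell$ together cost at most $8\cdot2^{-\ell}(1+8\ell_*)\phi$. Summing over $\ell$ gives $O(\iota^3\sqrt{dbr\nu})$ per epoch.

The first epoch costs $O(r\min\{T',\iota^2\})=O(\iota\sqrt{rT'})$. If a second epoch starts, all window lengths are at most $T'$, and they grow geometrically. So the season costs $O(\iota^3\sqrt{dbrT'})$. Since $S\le2K_S$, the pool's total regret is $O(\iota^3\sqrt{dbT}\sqrt{K_Sr})$.

**Solo cells and the pool's mass.** By Bernstein's inequality, the warm-up count $N_i$ of each user satisfies $|N_i-p_iT_1|\le p_iT_1/4+3\iota$. So enrolled users have $N_i/2\le p_iT_1\le2N_i$, and the others have $p_iT_1\le2T_0$.

In cluster $j$, let $\hat q_1\ge\hat q_2\ge\cdots$ be the cell weights divided by $T_1$, and write $K=K_S$. Then $\hat q_k\le2q_k^j$, and each cell's mass is at most twice its normalized weight.

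Solo cells outside the $K$ heaviest have normalized weight at most $\hat q_K$, and each class has at most $K$ of them. A geometric sum gives
$$\sum_{\text{solo}}\sqrt{\hat q_k}\le\sum_{k\le K}\sqrt{\hat q_k}+5K\sqrt{\hat q_K}\le6\sum_{k\le K}\sqrt{\hat q_k}.$$
A class with $N>K$ cells has $N-K$ pooled cells, and at least $N-K$ cells outside the $K$ heaviest. Weights in a class differ by a factor of at most two, so $r\le4\sum_{k>K}\hat q_k$.

The proof of (9) applies to each solo cell. Hence the solo cells and the pool together cost $O(\iota^3\sqrt{dbT}\,\Lambda_K^j)$.

**Unenrolled users.** By (9), they cost
$$O\Big(\iota^2n\sqrt{dbT_0\sqrt T}\Big)=O\Big(\iota^2\sqrt{db}\,\big(\sqrt T+n^2T_0\big)\Big).$$
Since $\sum_j\Lambda_K^j\ge1$, the theorem follows. ∎

## C Technical Lemmas

**Lemma 4** ([16, Lemma 2.1], with Ville's inequality). *Let $Y_k$ be adapted and $B_k$ predictable symmetric $d\times d$ matrices with $\mathbb E_{k-1}e^{Y_k}\preceq e^{B_k}$. With probability at least $1-de^{-\iota}$, we have $\sum_{s\le k}(Y_s-B_s)\preceq\iota I$ for all $k$.*

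If $0\preceq X_k\preceq I$, then $\mathbb E_{k-1}e^{-X_k}\preceq I-\frac12\mathbb E_{k-1}X_k\preceq\exp(-\frac12\mathbb E_{k-1}X_k)$. So, with the same probability,
$$\sum_kX_k\succeq\tfrac12\sum_k\mathbb E_{k-1}X_k-\iota I.\tag{10}$$

**Lemma 5.** *Suppose the rounds of $\Psi$ share the weight vector $\theta$, and that $A$, $\Psi$ and $(x_s)_{s\in\Psi}$ are fixed before their noise is drawn. With probability at least $1-2e^{-\iota}$,*
$$\max_{x\in A}|x^\top(\hat\theta(\Psi)-\theta)|\le\beta w(A,V(\Psi)).$$

*Proof.* Write $V=V(\Psi)$ and $Z=V^{-1/2}\sum_s\varepsilon_sx_s$. Then $\mathbb Ee^{v^\top Z}\le e^{\|v\|^2/2}$ for all $v$. For such a vector and a finite set $B$, Talagrand's comparison inequality [17, Sections 8.5–8.6] states that, with probability at least $1-2e^{-\iota}$,
$$\max_{v\in B}|v^\top Z|\le C\Big(\mathbb E\max_{v\in B}|v^\top g|+\sqrt\iota\max_{v\in B}\|v\|\Big).$$
Take $B=V^{-1/2}A$, whose vectors have norm at most $2w(A,V)$. The remaining bias is $2\iota|x^\top V^{-1}\theta|\le\sqrt{2\iota}\,\|V^{-1/2}x\|\le2\sqrt{2\iota}\,w(A,V)$. ∎

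For $M\succeq0$ and $W\succ0$, define
$$f(M,W)=\operatorname{tr}\big[(W^{-1/2}MW^{-1/2})^{1/2}\big]=\operatorname{tr}\big[(M^{1/2}W^{-1}M^{1/2})^{1/2}\big].$$
This function decreases in $W$. It is concave and homogeneous of degree $1/2$ in $M$, so
$$\sum_{k=1}^Nf(M_k,W)\le\sqrt N\,f\Big(\sum_{k=1}^NM_k,W\Big).\tag{11}$$

**Lemma 6.** *Let $|A|\le L$ and $\Sigma=\mathbb E\,x(A,V,g)\,x(A,V,g)^\top$. Then*
$$w(A,V)\le f(\Sigma,V),\qquad w(A,V)^2\le7b\operatorname{tr}(V^{-1}\Sigma).$$
*Also, $V\succeq G/4$ implies $w(A,V)\le2w(A,G)$.*

*Proof.* Put $Y=V^{-1/2}x(A,V,g)$ and $\Gamma=\mathbb EYY^\top$. Taking inverses on the range of $\Gamma$, Cauchy–Schwarz gives
$$w(A,V)=\mathbb E|Y^\top g|\le\sqrt{\mathbb E\,Y^\top\Gamma^{-1/2}Y}\,\sqrt{\mathbb E\,g^\top\Gamma^{1/2}g}=\operatorname{tr}\Gamma^{1/2}.$$

Next, $|Y^\top g|\le\|Y\|\max_l|\zeta_l|$, where the $\zeta_l$ are projections of $g$ on at most $L$ fixed unit vectors. Since $\mathbb Ee^{\zeta_l^2/4}=\sqrt2$, we have $\mathbb E\max_l\zeta_l^2\le\min\{4\ln(\sqrt2L),d\}\le7b$. Cauchy–Schwarz gives the second bound.

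Finally, if $V\succeq G/4$, then $2G^{-1/2}g$ has the law of $V^{-1/2}g$ plus an independent centered Gaussian. Jensen's inequality gives the last claim. ∎

**Lemma 7** (elliptical potential, cf. [1]). *Let $\Sigma_k\succeq0$, $\operatorname{tr}\Sigma_k\le1$ and $W_k\succeq I+\sum_{s<k}\Sigma_s$. Then $\sum_{k\le N}\operatorname{tr}(W_k^{-1}\Sigma_k)\le2d\ln(1+N)$.*

*Proof.* We may assume $W_k=I+\sum_{s<k}\Sigma_s$. Then $a=\operatorname{tr}(W_k^{-1}\Sigma_k)\le1$, and $a\le2\ln(1+a)\le2\ln(\det W_{k+1}/\det W_k)$. Sum over $k$. ∎

**Lemma 8** (two-parameter elliptical potential). *Let $z_1,\dots,z_N\in[0,1)^2$, with at most $\kappa$ points in each dyadic square of side $2^{-h}$. Let $\Sigma_t\succeq0$ with $\operatorname{tr}\Sigma_t\le1$. Put $W(z)=I+\sum_{s:\,z_s<z}\Sigma_s$, where the inequality is strict in both coordinates, and $H=d\ln(1+N)$. Then*
$$\sum_{t=1}^Nf(\Sigma_t,W(z_t))\le2^h\big(\sqrt\kappa\,(d+2hH)+\kappa H\big).$$

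*Proof.* We first show that $M\preceq W\preceq W'$ implies
$$f(M,W)\le f(M,W')+\tfrac12\ln\frac{\det W'}{\det W}.\tag{12}$$
By continuity, assume $M\succ0$. Let $a_k$ and $a_k'$ be the ordered eigenvalues of $M^{1/2}W^{-1}M^{1/2}$ and $M^{1/2}W'^{-1}M^{1/2}$. Then $0<a_k'\le a_k\le1$, so $\sqrt{a_k}-\sqrt{a_k'}\le\frac12\ln(a_k/a_k')$. Summing over $k$ proves (12).

For a half-open dyadic square $Q$, let $W_Q^-$ and $W_Q^+$ be the values of $W$ at its lower-left and upper-right corners. Put
$$M_Q=\sum_{z_t\in Q}\Sigma_t\preceq W_Q^+,\qquad\Delta_Q=\ln\frac{\det W_Q^+}{\det W_Q^-}.$$
The squares of side $2^{-k}$ lie on fewer than $2^{k+1}$ diagonals. Along each diagonal, $\Delta_Q$ telescopes to at most $H$. Therefore
$$\sum_{Q\text{ of side }2^{-k}}\Delta_Q\le2^{k+1}H.\tag{13}$$

Let $F_k$ be the sum of $f(M_Q,W_Q^+)$ over these squares, so that $F_0\le d$. Each of the four children $Q'$ of $Q$ satisfies $W_Q^-\preceq W_{Q'}^+\preceq W_Q^+$. By (12) and then (11),
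$$\sum_{Q'}f(M_{Q'},W_{Q'}^+)\le\sum_{Q'}f(M_{Q'},W_Q^+)+2\Delta_Q\le2f(M_Q,W_Q^+)+2\Delta_Q.$$
With (13), this gives $F_{k+1}\le2F_k+2^{k+2}H$. Hence $F_h\le2^h(d+2hH)$.

Finally, let $Q$ have side $2^{-h}$. For $z_t\in Q$ we have $\Sigma_t\preceq I\preceq W_Q^-\preceq W(z_t)$. Monotonicity, (12) and (11) give
$$\sum_{z_t\in Q}f(\Sigma_t,W(z_t))\le\sqrt\kappa\,f(M_Q,W_Q^+)+\tfrac\kappa2\Delta_Q.$$
Sum over $Q$ and apply (13). ∎
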